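# A Short Convergence Proof for the Subgradient Method in Uniformly Convex and Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Alber, Iusem and Solodov on the normalized subgradient method in a uniformly convex and uniformly smooth Banach space $B$ of dimension at least two. The functional is convex and continuous, has a minimizer, and has subgradients that are bounded on bounded sets. The stepsizes satisfy $\sum\alpha_i=\infty$ and $\sum\rho_{B^*}(\alpha_i)<\infty$, where $\rho_{B^*}$ is the modulus of smoothness of the dual space. We show that the iterates are bounded, that their values tend to the minimum, and that all their weak accumulation points are minimizers. The iterates converge weakly if the minimizer is unique or the duality mapping is sequentially weakly continuous. Everything follows from a single one-step inequality, which we derive from the definition of $\rho_{B^*}$. The quadratic lower bound on the modulus of convexity, assumed in the last two parts of the original theorem, is not needed. The same proof covers the constrained method with generalized projection.

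Keywords: subgradient method, mirror descent, modulus of smoothness, last iterate, generalized projection, weak convergence.

Mathematics Subject Classification: 90C25, 90C48, 46B20.

## 1. Introduction

This note concerns the convex program

$$\min_{x\in C} f(x), \tag{1.1}$$

where $C$ is a closed convex subset of a real Banach space $B$. The following assumptions, which are those of Alber, Iusem and Solodov [4], are in force throughout.

* $B$ is uniformly convex and uniformly smooth, and $\dim B\ge2$.
* $f:B\to\mathbb R$ is convex and continuous, and its subdifferential $\partial f$ is bounded on bounded sets.
* The set $S$ of solutions of (1.1) is nonempty. It may be unbounded. The optimal value is denoted by $f^*$.

Continuity and the restriction on the dimension are tacit in [4]; see Remark 3.2.

We write $\|\cdot\|$ for the norms of both $B$ and $B^*$. The normalized duality mapping $J:B\to B^*$ is defined by $\|Jx\|=\|x\|$ and $\langle Jx,x\rangle=\|x\|^2$. The modulus of smoothness of $B^*$ is

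$$\rho(t)=\rho_{B^*}(t):=\sup\Big\{\tfrac12\big(\|\varphi+t\psi\|+\|\varphi-t\psi\|\big)-1\ :\ \varphi,\psi\in B^*,\ \|\varphi\|=\|\psi\|=1\Big\}.$$

For $C=B$, the subgradient method starts at any $x^0\in B$ and continues by

$$Jx^{i+1}=Jx^i-\alpha_i\frac{u^i}{\|u^i\|},\qquad u^i\in\partial f(x^i), \tag{1.2}$$

with positive stepsizes such that

$$\sum_{i=0}^\infty\alpha_i=\infty,\qquad \sum_{i=0}^\infty\rho(\alpha_i)<\infty. \tag{1.3}$$

If $u^i=0$, then $x^i$ minimizes $f$ over $B$ and the process stops, so we consider only infinite sequences with all $u^i\neq0$.

Progress is measured by the functional

$$V(\varphi,x):=\tfrac12\|\varphi\|^2-\langle\varphi,x\rangle+\tfrac12\|x\|^2,\qquad\varphi\in B^*,\ x\in B,$$

of Alber [1]. For general $C$, his generalized projection $\pi_C[\varphi]:=\arg\min_{x\in C}V(\varphi,x)$ leads to the method

$$x^{i+1}=\pi_C\Big[Jx^i-\alpha_i\frac{u^i}{\|u^i\|}\Big],\qquad u^i\in\partial f(x^i). \tag{1.4}$$

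Both methods are instances of mirror descent [7, 13]. The Hilbert space theory is developed in [15, 5]. Convergence of the iterates for strongly convex mirror maps in finite dimension is proved in [10].

In the present setting, [4, Theorem 3.1] shows that the sequence (1.2) is bounded, has a minimizing subsequence with an explicit rate, and has a weak accumulation point in $S$. Its two remaining assertions concern the whole sequence. They are obtained there under the additional hypothesis that the modulus of convexity satisfies

$$\delta_B(\varepsilon)\ge D\varepsilon^2\quad\text{for some }D>0. \tag{1.5}$$

That proof imports three quantitative estimates for $J$, develops a quasi-Fejér lemma with multiplicative errors, and analyzes the excursions of $f(x^i)$ between two levels. The later papers [3, 2] study the weaker stepsize rule $\alpha_i\to0$, $\sum\alpha_i=\infty$. We have seen only their abstracts, and therefore claim no priority for the removal of (1.5).

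We prove all five assertions without (1.5) and without those three tools. The proof uses one inequality, Lemma 2.2, with two choices of comparison point. Comparison with a minimizer gives boundedness and the minimizing subsequence. Comparison with the best iterate of a window $x^k,\dots,x^n$, followed by one fictitious step from $x^n$, gives $f(x^n)\to f^*$. The distance $\|x^{i+1}-x^i\|$ is never estimated, which is why (1.5) disappears.

Several ingredients have precedents. Earlier iterates serve as comparison points in the last-iterate analysis of Shamir and Zhang [16], and Beretta et al. [8] compare the last iterate with the best one. A fictitious final step of free length is used by Zamani and Glineur [19]. These three works are Euclidean. The uniqueness argument for the weak limit is the one in [4], which follows the pattern of Opial [14]. Lemma 2.1 is a parallelogram inequality of a known type [6, 18], closely related to the doubling estimates for $\rho$ of Lindenstrauss [12] and Figiel [11]; Sprung [17] has simplified the proof of the inequalities in [18]. We prove the version we need directly, from a classical identity for second differences.

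## 2. Preliminary results

We take three classical facts about the space for granted [9, 12].

1. $B$ is reflexive, $J$ is a bijection of $B$ onto $B^*$, and $Jx$ is the derivative of $\frac12\|\cdot\|^2$ at $x$.
2. $B^*$ is uniformly smooth, that is, $\rho(t)/t\to0$ as $t\downarrow0$.
3. $\rho(t)\ge\sqrt{1+t^2}-1$ for $t\ge0$.

By its definition, $\rho$ is convex and $\rho(0)=0$. Put $\omega(t):=\rho(t)+t^2$. The third fact and (1.3) give $\alpha_i\to0$, and then $\alpha_i^2\le3\rho(\alpha_i)$ for large $i$. Thus

$$\sum_{i=0}^\infty\omega(\alpha_i)<\infty,\qquad \lim_{t\downarrow0}\frac{\omega(t)}t=0. \tag{2.1}$$

Since $\langle\varphi,x\rangle\le\|\varphi\|\|x\|$, we also have

$$V(\varphi,x)\ge\tfrac12\big(\|\varphi\|-\|x\|\big)^2\ge0,\qquad V(\varphi,x)=0\iff\varphi=Jx. \tag{2.2}$$

The first lemma contains all the remaining geometry.

**Lemma 2.1.** *For all $\varphi,h\in B^*$,*

$$\|\varphi+h\|^2+\|\varphi-h\|^2-2\|\varphi\|^2\le12\,(1+\|\varphi\|)\,\omega(\|h\|).$$

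**Proof.** Fix $h$ and call the left-hand side $\Delta(\varphi)$. Put $t=\|h\|$, $r=\|\varphi\|$ and $a_\pm=\|\varphi\pm h\|-r$. Then $|a_\pm|\le t$, so

$$\Delta(\varphi)=2r(a_++a_-)+a_+^2+a_-^2\le2r(a_++a_-)+2t^2 .$$

If $r\le t$, this is at most $6t^2$. If $r\ge1$, the definition and convexity of $\rho$ give $a_++a_-\le2r\rho(t/r)\le2\rho(t)$, and hence $\Delta(\varphi)\le4r\,\omega(t)$.

Suppose finally that $t<r<1$. Expanding, and using the homogeneity of the norm, we find

$$\Delta(2\varphi+h)+2\Delta(2\varphi)+\Delta(2\varphi-h)=\|2\varphi+2h\|^2+\|2\varphi-2h\|^2-2\|2\varphi\|^2=4\Delta(\varphi).$$

So some $\psi\in\{2\varphi+h,\ 2\varphi,\ 2\varphi-h\}$ has $\Delta(\psi)\ge\Delta(\varphi)$. This point satisfies $\|\psi\|-t\ge2(r-t)>0$ and $\|\psi\|<3$. As long as $\|\psi\|<1$, repeat the step with $\psi$ in place of $\varphi$. The excess of the norm over $t$ at least doubles each time, so we arrive at a point $\psi$ with $1\le\|\psi\|<3$. By the case $r\ge1$, $\Delta(\varphi)\le\Delta(\psi)\le12\,\omega(t)$. $\square$

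**Lemma 2.2.** *Let $x,z\in B$, $0\ne u\in\partial f(x)$ and $t>0$. Then*

$$V\Big(Jx-t\frac u{\|u\|},\,z\Big)+\frac t{\|u\|}\big(f(x)-f(z)\big)\le V(Jx,z)+6(1+\|x\|)\,\omega(t).$$

**Proof.** Let $h=tu/\|u\|$. The definition of $V$ gives

$$V(Jx-h,z)+\langle h,x-z\rangle=V(Jx,z)+V(Jx-h,x).$$

On the left, $\langle h,x-z\rangle\ge t\,(f(x)-f(z))/\|u\|$ because $u$ is a subgradient. On the right, by (2.2),

$$V(Jx-h,x)\le V(Jx-h,x)+V(Jx+h,x)=\tfrac12\big(\|Jx-h\|^2+\|Jx+h\|^2-2\|Jx\|^2\big),$$

and Lemma 2.1 bounds this by $6(1+\|x\|)\,\omega(t)$. $\square$

## 3. Unconstrained minimization

Here $C=B$. The assertions below are numbered as in [4, Theorem 3.1], with hypothesis (1.5) deleted from the last two.

**Theorem 3.1.** *Under the assumptions of Section 1, let $\{x^i\}$ be generated by (1.2), (1.3), and put $A_i:=\sum_{j=0}^i\alpha_j$. Then:*

1. *The sequence $\{x^i\}$ is bounded.*
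2. *$f(x^i)-f^*\le1/A_i$ for infinitely many $i$. In particular, $\liminf_{i\to\infty} f(x^i)=f^*$.*
3. *The sequence has a weak accumulation point in $S$.*
4. *$f(x^i)\to f^*$, and every weak accumulation point of $\{x^i\}$ lies in $S$.*
5. *If $S$ is a singleton, or if $J$ is sequentially weakly continuous, then $\{x^i\}$ converges weakly to a point of $S$. As in [4], the continuity is needed only along the iterates: $Jx^{i_k}\rightharpoonup Jp$ whenever $x^{i_k}\rightharpoonup p$.*

**Proof.** Put $e_i:=6(1+\|x^i\|)\,\omega(\alpha_i)$. By Lemma 2.2, for every $z\in C$,

$$V(Jx^{i+1},z)+\frac{\alpha_i}{\|u^i\|}\big(f(x^i)-f(z)\big)\le V(Jx^i,z)+e_i. \tag{3.1}$$

*Part 1.* Fix $z\in S$, so that the second term of (3.1) is nonnegative. Let $n$ be any index with $\|x^n\|=\max_{i\le n}\|x^i\|$. Summing (3.1) over $i<n$ and using (2.2), we get

$$\tfrac12\big(\|x^n\|-\|z\|\big)^2\le V(Jx^0,z)+6(1+\|x^n\|)\sum_{i=0}^\infty\omega(\alpha_i).$$

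The left side is quadratic in $\|x^n\|$ and the right side is affine, so these running maxima have a common bound $R$. Therefore $\|x^i\|\le R$ for all $i$. It follows that $M:=\sup_i\|u^i\|$ is finite and, by (2.1), that the tails $E_k:=\sum_{i\ge k}e_i$ are finite and tend to zero.

*Part 2.* Summing (3.1) with $z\in S$ now yields

$$\sum_{i=0}^\infty\alpha_i\big(f(x^i)-f^*\big)\le M\big(V(Jx^0,z)+E_0\big)<\infty .$$

Suppose that $f(x^i)-f^*>1/A_i$ for all large $i$. Then for every large $k$ and every $n>k$, the terms with $k<i\le n$ add up to at least $(A_n-A_k)/A_n$, which tends to $1$ as $n\to\infty$. This is impossible for a convergent series.

*Parts 3 and 4.* Fix $k\le n$, and let $x^m$ be a point of least value among $x^k,\dots,x^n$. For $z=x^m$ and $m\le i<n$, the second term of (3.1) is again nonnegative. Since $V(Jx^m,x^m)=0$, summation over these $i$ gives

$$V(Jx^n,x^m)\le E_k .$$

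Now apply Lemma 2.2 with $x=x^n$, $u=u^n$, $z=x^m$ and an arbitrary $t>0$, and discard its first term, which is nonnegative. The result is

$$f(x^n)\le\min_{k\le i\le n}f(x^i)+\frac Mt\Big(E_k+6(1+R)\,\omega(t)\Big). \tag{3.2}$$

By Part 2, the minimum tends to $f^*$ as $n\to\infty$. Letting first $n\to\infty$, then $k\to\infty$, and then $t\downarrow0$, we obtain $\limsup f(x^n)\le f^*$ from (2.1). Thus $f(x^n)\to f^*$.

Weak accumulation points exist by Part 1 and reflexivity. They all lie in $S$ because a continuous convex functional is weakly lower semicontinuous.

*Part 5.* It suffices to show that any two weak accumulation points $p,q$ coincide. Both lie in $S$, which settles the case of a singleton. For $z\in S$, (3.1) shows that the nonnegative sequence $V(Jx^i,z)+E_i$ is nonincreasing, so $V(Jx^i,z)$ converges. Hence

$$V(Jx^i,p)-V(Jx^i,q)=\langle Jx^i,q-p\rangle+\tfrac12\big(\|p\|^2-\|q\|^2\big)$$

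has a limit. By the weak continuity of $J$, this limit equals $-V(Jp,q)\le0$ when computed along a subsequence converging weakly to $p$. It equals $V(Jq,p)\ge0$ when computed along one converging weakly to $q$. So $V(Jp,q)=0$. Then $Jp=Jq$ by (2.2), and $p=q$. $\square$

**Remark 3.2.** The proof in [4] uses weak lower semicontinuity of $f$, which for a finite convex functional on a Banach space is equivalent to continuity. It also uses the third fact of Section 2, which requires $\dim B\ge2$. On the real line $\rho$ vanishes on $[0,1]$, so (1.3) allows constant steps and the theorem fails for $f(x)=|x|$. Our proof applies on the line if one adds the condition $\sum\alpha_i^2<\infty$.

**Remark 3.3.** Hypothesis (1.5) fails in $L^p[0,1]$ for $2<p<\infty$. For these spaces $\rho(t)\le t^q/q$ with $q=p/(p-1)$. Theorem 3.1 therefore applies whenever $\sum\alpha_i=\infty$ and $\sum\alpha_i^q<\infty$. It gives $f(x^i)\to f^*$, and weak convergence of the iterates if the minimizer is unique.

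## 4. Constrained minimization

Now let $C$ be any closed convex set with $S\ne\emptyset$. The functional $V(\varphi,\cdot)$ is continuous, strictly convex and coercive, and $B$ is reflexive, so $\pi_C[\varphi]$ is well defined. We need one property of it, due to Alber [1], and include the proof.

**Lemma 4.1.** *For $\varphi\in B^*$ and $z\in C$, we have $V(J\pi_C[\varphi],z)\le V(\varphi,z)$.*

**Proof.** Let $y=\pi_C[\varphi]$. The derivative of $V(\varphi,\cdot)$ at $y$ is $Jy-\varphi$, so optimality gives $\langle Jy-\varphi,z-y\rangle\ge0$. Therefore

$$V(\varphi,z)-V(Jy,z)=V(\varphi,y)+\langle Jy-\varphi,z-y\rangle\ge0.\qquad\square$$

The next result is [4, Theorem 4.1], again without (1.5).

**Theorem 4.2.** *Under the assumptions of Section 1, assertions 1–5 of Theorem 3.1 hold for every sequence generated by (1.4), (1.3).*

**Proof.** Lemmas 2.2 and 4.1 together give (3.1) for all $z\in C$. The proof of Theorem 3.1 used the iteration only through (3.1), with $z$ a solution or an iterate. Here $x^i\in C$ for $i\ge1$, so that proof applies with (3.1) summed from $i=1$ instead of $i=0$, and with $A_i$ unchanged. Weak accumulation points are feasible because $C$ is weakly closed. $\square$

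The result on Cesàro averages, [4, Theorem 4.3], is now immediate.

**Corollary 4.3.** *In Theorem 4.2, let $x^0\in C$ and put $z^n:=A_n^{-1}\sum_{i=0}^n\alpha_ix^i$. Then $f(z^n)\to f^*$, and all weak accumulation points of $\{z^n\}$ lie in $S$. If $S$ is a singleton, then $\{z^n\}$ converges weakly to its element.*

**Proof.** The points $z^n$ form a bounded sequence in $C$. By convexity,

$$f^*\le f(z^n)\le A_n^{-1}\sum_{i=0}^n\alpha_if(x^i).$$

The right side tends to $f^*$, because $f(x^i)\to f^*$ and $A_n\to\infty$. Weak lower semicontinuity of $f$ and weak closedness of $C$ give the rest. $\square$

## 5. Concluding remarks

The convergence theorem of [4] reduces to Lemma 2.2, and the only quantitative information about the space that it needs is (2.1). The other devices of the original proof are replaced as follows.

1. The imported estimates for $J$ give way to Lemma 2.1.
2. The quasi-Fejér lemma with multiplicative errors is unnecessary, because the error in (3.1) grows only linearly in $\|x^i\|$.
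3. The analysis of excursions, and with it hypothesis (1.5), gives way to inequality (3.2).

The first open question in [4] asks whether the iterates converge weakly with no further assumption on the space. Theorems 3.1 and 4.2 answer it affirmatively when the minimizer is unique. When there are several minimizers we still assume weak continuity of $J$, and we do not settle whether it can be dropped. The variant with metric projection in [4, Section 4.2] is not treated here.
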